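# Preservation Theorems for Glivenko-Cantelli Classes under Functions of Arbitrarily Many Variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Van der Vaart and Wellner (2000) proved that one continuous function of a fixed number of Glivenko-Cantelli classes is Glivenko-Cantelli, given integrable envelopes. We let the outer function range over a family $\Phi$, with no bound on the number of variables, and assume only that $\Phi$ is uniformly bounded on cubes. Such a family preserves the Glivenko-Cantelli property, again given integrable envelopes, if and only if two conditions hold on every cube. First, $\Phi$ is equicontinuous for the maximum norm. Second, for each $\epsilon>0$, there is a bound on the number of disjoint blocks of variables that can each move a member of $\Phi$ by more than $\epsilon$ from a common point. The same conditions characterize preservation of the uniform Glivenko-Cantelli property for bounded, image admissible Suslin classes. The proof rests on a dimension-free comparison of block sensitivity with its fractional version for real-valued functions. The examples concern linear combinations of order statistics, wide networks, and selection among arbitrarily many experts.

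## 1. Glivenko-Cantelli Classes.

Let $X_1,X_2,\ldots$ be the coordinates on a countable product of copies of $(\mathcal X,\mathcal A,P)$, and let $\mathbb P_n$ be the empirical measure. For a class $\mathcal F$ of measurable functions put $\|\mathbb P_n-P\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mathbb P_nf-Pf|$. An *envelope* of $\mathcal F$ is a measurable function that dominates every $|f|$.

We call $\mathcal F$ *Glivenko-Cantelli (GC) uniformly over* a set $\mathcal Q$ of probability measures if, for every $\epsilon>0$,

$$\sup_{P\in\mathcal Q}\Pr\nolimits_P^*\Big(\sup_{m\ge n}\|\mathbb P_m-P\|_{\mathcal F}>\epsilon\Big)\to0\qquad\text{as }n\to\infty .$$

For $\mathcal Q=\{P\}$ this is the strong Glivenko-Cantelli property, and we say that $\mathcal F$ is *$P$-GC*. If $\mathcal Q$ contains all probability measures, we say that $\mathcal F$ is *uniformly GC*.

We need a finite approximation of such classes. It is obtained by the argument for total boundedness in Lemma 1 of van der Vaart and Wellner (2000).

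**Lemma 1.** Let $\mathcal G$ consist of measurable functions with values in $[-M,M]$, and suppose that $\mathcal D=\{|g-g'|:g,g'\in\mathcal G\}$ is GC uniformly over $\mathcal Q$. For each $\eta>0$ there is $N(\eta)<\infty$ with the following property. For every $P\in\mathcal Q$ there are a measurable partition with at most $N(\eta)$ cells and, for each $g\in\mathcal G$, a function $\tilde g$ with values in $[-M,M]$ that is constant on the cells, such that

$$P|g-\tilde g|\le3\eta,\qquad\text{and}\qquad \mathbb P_n|g-\tilde g|\le4\eta\ \text{ whenever }\ \|\mathbb P_n-P\|_{\mathcal D}\le\eta .$$

**Proof.** There is an $n_0$, the same for all $P\in\mathcal Q$, for which some sample $x_1,\ldots,x_{n_0}$ satisfies $\|\mathbb P_{n_0}-P\|_{\mathcal D}\le\eta$. Cut $[-M,M]$ into $R=\lceil2M/\eta\rceil$ intervals of equal length. Sort the members of $\mathcal G$ according to the intervals containing $g(x_1),\ldots,g(x_{n_0})$, and pick a representative from each of the at most $R^{n_0}$ groups. If $g'$ represents $g$, then $P|g-g'|\le2\eta$. Let $\tilde g$ be $g'$ rounded to the midpoints of the intervals. Both inequalities follow, and the rounded representatives generate a partition with at most $R^{R^{n_0}}$ cells. □

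## 2. Preservation of the Glivenko-Cantelli Property.

The result to be improved is the following.

**Theorem 1.** (van der Vaart and Wellner, 2000, Theorem 3). Let $\mathcal F_1,\ldots,\mathcal F_k$ be $P$-GC classes with integrable envelopes, and let $\varphi:R^k\to R$ be continuous. If the class of functions $\varphi(f_1,\ldots,f_k)$, $f_j\in\mathcal F_j$, has an integrable envelope, then it is $P$-GC.

Later work has made this quantitative for Lipschitz $\varphi$. Maurer (2016) and Foster and Rakhlin (2019) bound Rademacher averages of the composite class, and Attias and Kontorovich (2024) bound its fat-shattering dimension. Aiyer, Mansour, Moran, Shao and Waknine (2026, Proposition 3) treat $k$ classes that converge uniformly only up to a given accuracy. These results concern a single outer function, and the complexity bounds grow with $k$. Bounds free of $k$ are known for outer functions of special forms, such as convex combinations and networks with bounded weights; see Bartlett (1998) and Golowich, Rakhlin and Shamir (2018). Here we determine all families of outer functions, uniformly bounded on cubes, for which preservation holds.

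Throughout, $\Phi$ is a family of Borel functions $\varphi:R^k\to R$, where $k=k(\varphi)$ may be unbounded over $\Phi$. We assume that $\Phi$ is *uniformly bounded on cubes*:

$$K(M)\equiv\sup_{\varphi\in\Phi}\ \sup_{u\in[-M,M]^{k(\varphi)}}|\varphi(u)|<\infty\qquad\text{for every }M>0 .$$

For a class $\mathcal G$, put

$$\Phi(\mathcal G)=\{\varphi(g_1,\ldots,g_{k(\varphi)}):\ \varphi\in\Phi,\ g_j\in\mathcal G\}.$$

Given $\varphi$ and $u,v\in R^k$, the *block* of $v$ at $u$ is the set $\{j:v_j\ne u_j\}$. We say that $v$ is *$\epsilon$-sensitive at $u$* if $|\varphi(v)-\varphi(u)|>\epsilon$. The *block sensitivity* $\mathrm{bs}(\Phi,M,\epsilon)$ is the supremum of those $n$ for which there are $\varphi\in\Phi$ and $u,v_1,\ldots,v_n\in[-M,M]^{k(\varphi)}$ such that all $v_i$ are $\epsilon$-sensitive at $u$ and their blocks are pairwise disjoint. For Boolean functions this notion is due to Nisan (1991).

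**Theorem 2.** Let $\Phi$ be uniformly bounded on cubes. The following statements are equivalent.

(a) For every probability space and every $P$-GC class $\mathcal G$ with an integrable envelope, each subclass of $\Phi(\mathcal G)$ that has an integrable envelope is $P$-GC.

(b) $\Phi(\mathcal G)$ is GC for the uniform distribution on $[0,1)$ whenever $\mathcal G$ is a countable class of right-continuous step functions whose supremum norms and total variations are uniformly bounded.

(c) For all $M,\epsilon>0$:

- (c1) there is $\rho>0$ such that $|\varphi(v)-\varphi(u)|\le\epsilon$ for all $\varphi\in\Phi$ and $u,v\in[-M,M]^{k(\varphi)}$ with $\max_j|v_j-u_j|\le\rho$;
- (c2) $\mathrm{bs}(\Phi,M,\epsilon)<\infty$.

(d) For all $M,\epsilon>0$ there is $L\in(0,\infty)$ with the following property. To each $\varphi\in\Phi$ and $u\in[-M,M]^{k(\varphi)}$ there corresponds a probability vector $\nu(u)$, which may depend on $\varphi$ as well, such that

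$$|\varphi(v)-\varphi(u)|\le\epsilon+L\sum_j\nu_j(u)|v_j-u_j|\qquad\text{for all }v\in[-M,M]^{k(\varphi)}.\tag{1}$$

If the number of variables is bounded, (c2) is automatic. Taking $\Phi=\{\varphi\}$ and $\mathcal G=\mathcal F_1\cup\cdots\cup\mathcal F_k$ therefore recovers Theorem 1. If it is unbounded, (c1) alone is not enough: the maximum of $k$ variables has $k$ disjoint sensitive blocks at the origin.

No entropy condition is imposed on $\Phi$. The weights in (1) may vary with $u$, and Section 6 shows that this freedom is needed. Theorem 2 is qualitative, and it does not improve the rates in the papers cited above for a fixed Lipschitz function.

**Proof.** *(a) implies (b).* If the total variations in $\mathcal G$ are at most $V$, then

$$\|\mathbb P_n-P\|_{\mathcal G}\le V\sup_t|(\mathbb P_n-P)[t,1)|.\tag{2}$$

Hence $\mathcal G$ is GC. Since $\Phi(\mathcal G)$ is uniformly bounded, (a) applies.

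*(b) implies (c).* Suppose that (c) fails for some $M$ and $\epsilon$. Then for each $m$ there are $\varphi\in\Phi$ and $u,v_1,\ldots,v_{m^2}\in[-M,M]^{k(\varphi)}$ such that the differences $\varphi(v_i)-\varphi(u)$ have a common sign and modulus greater than $\epsilon$, while

$$\sum_{i\in I}|v_{ij}-u_j|\le2M\qquad\text{for all }j\text{ and all }I\text{ with }|I|\le m .$$

Indeed, if (c1) fails, take all $v_i$ equal to one sensitive point within distance $M/m$ of $u$. If (c2) fails, take $2m^2$ sensitive points with disjoint blocks and keep $m^2$ for which the signs agree.

Cut $[0,1)$ into intervals $J_1,\ldots,J_{m^2}$ of equal length, closed on the left. For $|I|\le m$, let $f_I$ equal $v_i$ on $J_i$ for $i\in I$, and $u$ elsewhere. Let $\mathcal G$ consist of the coordinate functions of all the $f_I$, for all $m$. This class is countable, and its members are bounded by $M$ and have variation at most $4M$.

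Given a sample of size $n$, take $m\ge n$ and let $I$ index the intervals that the sample meets. Then $h=\varphi(f_I)$ satisfies

$$|\mathbb P_nh-\varphi(u)|>\epsilon,\qquad|Ph-\varphi(u)|\le2K(M)/m .$$

Letting $m\to\infty$ gives $\|\mathbb P_n-P\|_{\Phi(\mathcal G)}\ge\epsilon$ for every sample. Thus (b) fails.

*(c) implies (d).* Fix $M$ and $\epsilon$, and let $\rho$ be given by (c1) for $\epsilon/2$. By (c2) and Proposition 2 in Section 4, there is $\delta>0$, the same for all $\varphi\in\Phi$, with this property: whenever $n\ge1$ points of the cube are $\epsilon/2$-sensitive at a point $u$ of the cube, some coordinate lies in more than $\delta n$ of their blocks.

Fix $\varphi$ and $u$, and let $v_1,\ldots,v_n$ be $\epsilon$-sensitive at $u$. Replace $v_{ij}$ by $u_j$ whenever $|v_{ij}-u_j|\le\rho$. The new points are $\epsilon/2$-sensitive. Hence for some $j$ we have $|v_{ij}-u_j|>\rho$ for more than $\delta n$ indices $i$, and so

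$$\max_j\frac1n\sum_{i=1}^n|v_{ij}-u_j|>\rho\delta .$$

Let $Y$ be the set of vectors $(|v_j-u_j|)_j$, where $v$ runs through the points of the cube that are $\epsilon$-sensitive at $u$. If $Y$ is empty, any weights will do. Otherwise, since repetitions among the $v_i$ are allowed, no rational convex combination from $Y$ lies in the open convex set $O=\{y:\max_jy_j<\rho\delta\}$. Hence the convex hull of $Y$ is disjoint from $O$.

A separating linear functional is bounded above on $O$, so its coefficients are nonnegative. Normalizing them gives a probability vector $\nu$ with $\sum_j\nu_jy_j\ge\rho\delta$ on $Y$. Thus (1) holds with $L=1+2K(M)/(\rho\delta)$.

*(d) implies (a).* Let $G$ be an integrable envelope of $\mathcal G$, and let $\mathcal H\subset\Phi(\mathcal G)$ have the integrable envelope $H$. Put $\mathcal G_M=\{(-M)\vee(g\wedge M):g\in\mathcal G\}$. By Theorem 1, the class of absolute differences of members of $\mathcal G_M$ is $P$-GC. Proposition 1 below then shows that $\Phi(\mathcal G_M)$ is $P$-GC. By Theorem 1 again, so is $\mathcal H'=\{h1_{[G\le M]}:h\in\Phi(\mathcal G_M)\}$.

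On the set $[G\le M]$, every member of $\mathcal H$ agrees with a member of $\Phi(\mathcal G_M)$. Therefore

$$\|\mathbb P_n-P\|_{\mathcal H}\le\|\mathbb P_n-P\|_{\mathcal H'}+(\mathbb P_n+P)H1_{[G>M]} .$$

Let $n\to\infty$ and then $M\to\infty$. □

**Remark.** If (c) fails, preservation fails for every nonatomic $P$. To see this, compose the counterexample above with a measurable function that is uniformly distributed under $P$.

It remains to prove the bounded case. The difficulty is that the weights in (1) change when the inputs are approximated more finely. We therefore average over many levels of approximation, each much finer than the last. Such sequences of partitions are familiar from the strong regularity lemma of Alon, Fischer, Krivelevich and Szegedy (2000). The intermediate points in the next lemma adapt the observation that certificates for different values of a Boolean function must intersect; see Buhrman and de Wolf (2002).

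**Lemma 2.** Given $v,u_1,\ldots,u_S\in[-M,M]^k$, there are $w_1,\ldots,w_S\in[-M,M]^k$ such that, for all $j$ and $s$,

$$\sum_{t=1}^S|w_{tj}-v_j|\le2M,\qquad|w_{sj}-u_{sj}|\le\sum_{t>s}|u_{tj}-v_j| .$$

**Proof.** Work in one coordinate. Put $y_s=u_s-v$ and $r_s=\max_{t>s}|y_t|$ for $0\le s<S$, with $r_S=0$. Define

$$w_s=v+\operatorname{sign}(y_s)(|y_s|-r_s)^+ .$$

This lies between $v$ and $u_s$. We have $|w_s-v|=r_{s-1}-r_s$, and these numbers sum to $r_0\le2M$. Also $|w_s-u_s|=|y_s|\wedge r_s\le r_s$. □

**Proposition 1.** Suppose that $\Phi$ is uniformly bounded on cubes and satisfies (d). If $\mathcal G$ is uniformly bounded and $\mathcal D=\{|g-g'|:g,g'\in\mathcal G\}$ is GC uniformly over $\mathcal Q$, then $\Phi(\mathcal G)$ is GC uniformly over $\mathcal Q$.

**Proof.** Let $M$ bound $\mathcal G$. Fix $\epsilon>0$, take $L$ from (d), and put $S=\lceil2ML/\epsilon\rceil$. With $N(\cdot)$ as in Lemma 1, define

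$$\eta_1=1,\qquad\eta_t=\min_{s<t}\frac{\epsilon}{4LS\,N(\eta_s)}\quad(2\le t\le S),\qquad\eta=\min_t\eta_t .$$

These numbers do not depend on $P\in\mathcal Q$. Given $P$, let $\Pi_s$ and $g\mapsto g^s$ be the partition and the approximations of Lemma 1 at level $\eta_s$. To $h=\varphi(g_1,\ldots,g_k)$ associate

$$\bar h=\frac1S\sum_{s=1}^S\varphi(g_1^s,\ldots,g_k^s).$$

Fix $x$, put $v=(g_j(x))_j$ and $u_s=(g_j^s(x))_j$, and take $w_s$ from Lemma 2. Applying (1) once at $v$ and once at $u_s$ gives

$$|\varphi(v)-\varphi(u_s)|\le2\epsilon+L\sum_j\nu_j(v)|w_{sj}-v_j|+L\sum_j\nu_j(u_s)|w_{sj}-u_{sj}| .$$

Average over $s$. By Lemma 2, the middle term has average at most $2ML/S\le\epsilon$.

For the last term, note that $u_s$ depends only on the cell of $\Pi_s$ containing $x$. Let $\lambda^s$ be the sum of the vectors $\nu(u_s)$ over all cells. Then $\lambda^s$ does not depend on $x$, it dominates $\nu(u_s)$ coordinatewise, and its total mass is at most $N(\eta_s)$. Hence, everywhere on $\mathcal X$,

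$$|h-\bar h|\le3\epsilon+\frac LS\sum_{s<t}\sum_j\lambda_j^s\,|g_j^t-g_j| .\tag{3}$$

Suppose that $\|\mathbb P_n-P\|_{\mathcal D}\le\eta$, and let $\mu$ be either $P$ or $\mathbb P_n$. Then $\mu|g_j^t-g_j|\le4\eta_t$. For $s<t$, the inner sum in (3) therefore has $\mu$-integral at most $4\eta_tN(\eta_s)\le\epsilon/(LS)$. There are fewer than $S^2$ pairs $s<t$, so $\mu|h-\bar h|\le4\epsilon$.

The function $\bar h$ is bounded by $K(M)$ and is constant on the cells of the common refinement $\Pi$ of $\Pi_1,\ldots,\Pi_S$. Consequently, whenever $\|\mathbb P_n-P\|_{\mathcal D}\le\eta$,

$$\|\mathbb P_n-P\|_{\Phi(\mathcal G)}\le8\epsilon+K(M)\sum_{C\in\Pi}|\mathbb P_n(C)-P(C)| .$$

The partition $\Pi$ has at most $\prod_sN(\eta_s)$ cells, whatever $P$ is. By Hoeffding's inequality, the probability that the last term exceeds $\epsilon$ decays exponentially in $n$, uniformly in $P$. Together with the hypothesis on $\mathcal D$, this proves the proposition. □

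## 3. Preservation of the Uniform Glivenko-Cantelli Property.

For the uniform property the earlier result carries a measurability hypothesis.

**Theorem 3.** (van der Vaart and Wellner, 2000, Theorem 6). Let $\mathcal F_1,\ldots,\mathcal F_k$ be uniformly bounded, image admissible Suslin and uniformly GC, and let $\varphi:R^k\to R$ be continuous. Then the class of functions $\varphi(f_1,\ldots,f_k)$, $f_j\in\mathcal F_j$, is uniformly GC.

We keep this hypothesis on the input class. The family $\Phi$ need not be measurably parametrized.

**Theorem 4.** Let $\Phi$ be uniformly bounded on cubes. Conditions (a)-(d) of Theorem 2 are equivalent to the following.

(e) On every measurable space, $\Phi(\mathcal G)$ is uniformly GC whenever $\mathcal G$ is uniformly bounded, image admissible Suslin and uniformly GC.

**Proof.** Assume (d). Theorem 3, applied to $(s,t)\mapsto|s-t|$, shows that the class $\mathcal D$ in Proposition 1 is uniformly GC. That proposition gives (e).

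Conversely, a class $\mathcal G$ as in (b) is countable, hence image admissible Suslin. It is uniformly GC by (2) and the Dvoretzky-Kiefer-Wolfowitz inequality. Thus (e) implies (b). □

## 4. Block Sensitivity: a general result.

We now pass from disjoint blocks to blocks that overlap sparsely. Let $\varphi$ be any real function on $I=[-M,M]^k$. Suppose that for each $\epsilon>0$ we are given an integer $b(\epsilon)$ such that, at every $u\in I$, a list of $\epsilon$-sensitive points of $I$ with pairwise disjoint blocks has length at most $b(\epsilon)$.

**Proposition 2.** For each $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$ and the function $b$, with the following property. If $n\ge1$ and $v_1,\ldots,v_n\in I$ are $\epsilon$-sensitive at $u\in I$, then some coordinate lies in more than $\delta n$ of their blocks.

In the language of query complexity, this bounds the fractional block sensitivity, independently of $k$, in terms of block sensitivities at smaller scales. For the fractional notion see Aaronson (2008) and Tal (2013), and for bounded real functions see Lovett and Zhang (2023). For Boolean functions a bound of this kind follows from Nisan's (1991) estimate of certificate size.

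The closest real-valued predecessor known to us is the theorem of Kalton and Roberts (1983) on uniformly exhaustive submeasures. The idea of splitting sets by means of a concentrator and Hall's theorem is theirs. Their proof adds up the contributions of the pieces of a set, which requires subadditivity. We have no subadditivity, and we split the *intersections of pairs* of blocks instead. Each block then gives up only one piece to each competitor.

Write

$$m(\epsilon)=b(\epsilon/2)+1,\qquad\eta(\epsilon)=\frac{\epsilon}{2m(\epsilon)},\qquad[n]=\{1,\ldots,n\}.$$

**Lemma 3.** Let $v_1,\ldots,v_n$ be $\epsilon$-sensitive at $u$, with blocks $B_1,\ldots,B_n$, and put $m=m(\epsilon)$ and $\eta=\eta(\epsilon)$. For $w\in I$ and a set $E$ of coordinates, let $w[E]$ be $w$ with its coordinates in $E$ replaced by those of $u$. Suppose that a number $p$ and sets $E(i,l)$, $E'(i,l)$, $i,l\in[n]$, satisfy:

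(i) $B_i\cap B_l\subset E(i,l)\cup E'(l,i)$ for all $i,l$;

(ii) for every $i$ and every $w\in I$, the point $w[E(i,l)]$ is $\eta$-sensitive at $w$ for at most $pn$ values of $l$, and the same holds for $E'$.

Then $p\ge m^{-2}$.

**Proof.** Suppose that $p<m^{-2}$. Draw $i_1,\ldots,i_m$ independently and uniformly from $[n]$. For each $a\in[m]$, start from $v_{i_a}$ and run through the indices $c\ne a$ in increasing order. At step $c$, replace the current point $w$ by $w[E(i_a,i_c)]$ if $a<c$, and by $w[E'(i_a,i_c)]$ if $a>c$. Call the final point $z_a$.

Before step $c$, the pair $(i_a,w)$ is independent of $i_c$. By (ii), the step changes $\varphi$ by more than $\eta$ with probability at most $p$. There are fewer than $m^2$ steps in all, so for some outcome no step does so. For that outcome,

$$|\varphi(z_a)-\varphi(u)|>\epsilon-(m-1)\eta>\epsilon/2\qquad\text{for every }a .$$

The block of $z_a$ at $u$ is contained in $B_{i_a}$. If $a<c$, then by (i) every coordinate of $B_{i_a}\cap B_{i_c}$ has been reset in $z_a$ or in $z_c$. So the blocks of $z_1,\ldots,z_m$ are disjoint, which contradicts $m>b(\epsilon/2)$. □

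**Lemma 4.** Suppose that $v_1,\ldots,v_n$ are $\epsilon$-sensitive at $u$ and that no coordinate lies in more than two of their blocks. Then

$$n\le b_2(\epsilon)\equiv m(\epsilon)^2\big(b(\eta(\epsilon))+1\big).$$

**Proof.** Take $E(i,l)=B_i\cap B_l$ and $E'(i,l)=\emptyset$. For fixed $i$, the sets $E(i,l)$ with $l\ne i$ are pairwise disjoint. Hence Lemma 3 applies with $p=(b(\eta(\epsilon))+1)/n$. □

**Lemma 5.** Let $r,q$ be positive integers, $n=rq$ and $\delta=r^{-3/2}/2$. Given maps $\alpha,\beta:[n]^2\to[q]$, regard $(i,l)\in[n]^2$ as an edge of a bipartite graph, joining the left vertex $(i,\alpha(i,l))$ to the right vertex $(l,\beta(i,l))$. The maps can be chosen so that, for every $A\subset[n]$ with $|A|\le\delta n$, each edge in $A\times A$ can be assigned to one of its endpoints with no vertex receiving more than two edges.

**Proof.** Choose all values of $\alpha$ and $\beta$ independently and uniformly. There are $2nq$ vertices. Fix a set $W$ of $t$ of them, containing $x_i$ left vertices with first entry $i$ and $y_l$ right vertices with first entry $l$. The number of edges with both endpoints in $W$ is a sum of independent indicators with mean

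$$\theta=\sum_{i,l}\frac{x_iy_l}{q^2}\le\frac{t^2}{4q^2}.$$

It is at least $2t$ with probability at most $\theta^{2t}/(2t)!\le(et/(8q^2))^{2t}$. For $1\le t\le\delta^2n^2$, the probability that this happens for some $W$ of size $t$ is therefore at most

$$\Big(\frac{2enq}{t}\Big)^t\Big(\frac{et}{8q^2}\Big)^{2t}=\Big(\frac{e^3r^3t}{32n^2}\Big)^t\le(r^3\delta^2)^t=4^{-t}.$$

These bounds sum to less than one. So we can choose $\alpha$ and $\beta$ such that every set of $s\le\delta^2n^2$ edges has at least $s/2$ endpoints. This applies to all subsets of $A\times A$. Hall's marriage theorem, with two copies of each vertex, gives the assignment. □

**Proof of Proposition 2.** Put

$$m=m(\epsilon),\qquad\eta=\eta(\epsilon),\qquad r=m^2b_2(\eta)+1,\qquad\delta=r^{-3/2}/2 .$$

Suppose that the conclusion fails for points with blocks $B_1,\ldots,B_n$. Then $A_j=\{i:j\in B_i\}$ has at most $\delta n$ elements for every $j$. Repeating each point $r$ times preserves this, so we may assume that $n=rq$. Take $\alpha$ and $\beta$ from Lemma 5.

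For each coordinate $j$, assign the edges of $A_j\times A_j$ as in that lemma. Put $j$ in $E(i,l)$ if the edge $(i,l)\in A_j\times A_j$ goes to its left endpoint, and in $E'(l,i)$ if it goes to its right endpoint. Then condition (i) of Lemma 3 holds.

Fix $i\in[n]$, $w\in I$ and $a\in[q]$. Among the sets $E(i,l)$ with $\alpha(i,l)=a$, each coordinate occurs at most twice. Lemma 4, applied at the point $w$, shows that at most $b_2(\eta)$ of the corresponding points $w[E(i,l)]$ are $\eta$-sensitive at $w$. Summing over $a$ gives at most $qb_2(\eta)$ values of $l$. The same argument applies to $E'(l,i)$ for fixed $l$, with the indices $i$ grouped by $\beta(i,l)$.

Thus condition (ii) holds with $p=qb_2(\eta)/n=b_2(\eta)/r<m^{-2}$. This contradicts Lemma 3. □

## 5. Example: linear combinations of order statistics.

Let $\Phi$ be any family of functions

$$\varphi(u)=\sum_{i=1}^kc_iu_{(i)},\qquad c_i\ge0,\quad\sum_ic_i=1,$$

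where $u_{(1)}\le\cdots\le u_{(k)}$ are the ordered coordinates and both $k$ and $c$ vary. Let $\omega(\delta)$ be the supremum over $\Phi$ of the total weight carried by a run of at most $\delta k$ consecutive indices.

**Corollary 1.** This family satisfies the equivalent conditions (a)-(e) if and only if $\omega(\delta)\to0$ as $\delta\downarrow0$.

**Proof.** We have $K(M)\le M$, and each $\varphi$ is 1-Lipschitz for the maximum norm. So only (c2) is in question. With $n_u(t)=\#\{j:u_j\le t\}$,

$$\varphi(u)=-M+\int_{-M}^M\sum_{i>n_u(t)}c_i\,dt\qquad\text{for }u\in[-M,M]^k .$$

Changing at most $\delta k$ coordinates therefore changes $\varphi$ by at most $2M\omega(\delta)$. Among disjoint blocks, fewer than $1/\delta$ have more than $\delta k$ elements. Hence $\omega(\delta)\to0$ implies (c2).

Conversely, suppose that a run $\{a+1,\ldots,a+r\}$ with $r\le\delta k$ has weight greater than $\epsilon$. At a point of $\{0,1\}^k$ with $a+r$ zeros, changing any $r$ zeros to ones is $\epsilon$-sensitive. At a point with $a$ zeros, so is changing any $r$ ones to zeros. Since $\max(a+r,k-a)\ge k/2$, one of these points has at least $\lfloor1/(2\delta)\rfloor$ disjoint sensitive blocks. If such runs exist for every $\delta$, then (c2) fails. □

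Thus trimmed means of arbitrarily many members of a bounded GC class form a GC class, provided that the fraction retained stays bounded away from zero. Medians of arbitrarily many members need not form a GC class.

## 6. Example: wide networks and selection among experts.

Fix $L<\infty$, and consider *all* functions $\varphi$, of any number of variables, such that $|\varphi(0)|\le L$ and

$$|\varphi(v)-\varphi(u)|\le\sum_j\lambda_j|v_j-u_j|\quad\text{for all }u,v,\qquad\text{for some }\lambda_j\ge0\text{ with }\sum_j\lambda_j\le L .$$

This family is uniformly bounded on cubes and satisfies (d). For $L\ge1$ it contains the convex combinations. For suitable $L$ it contains all networks of a fixed depth and any width in which the $\ell_1$-norms of the incoming weights and the biases are uniformly bounded. Each unit may have its own 1-Lipschitz activation function vanishing at zero.

In that family the weights do not depend on the point. For a family in which they must, put $d(a,a')=r^{-1}\sum_{j=1}^r|a_j-a_j'|$ on $R^r$. Let $\mathcal C\subset R^r$ be a finite set of keys whose mutual distances are at least 1, and define

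$$\varphi(a,y)=\sum_{c\in\mathcal C}\psi_c(a)\,y_c,\qquad\psi_c(a)=(1-2d(a,c))^+,\qquad a\in R^r,\ y\in R^{\mathcal C}.$$

The first group of inputs selects which expert $y_c$ is consulted.

**Corollary 2.** The family of all these functions, with no restriction on $r$ or on the number of keys, satisfies (a)-(e). It does not satisfy (d) with weights that are independent of the point $u$.

**Proof.** At each $a$, at most one $\psi_c(a)$ is nonzero. Hence $K(M)\le M$. For two points of the cube $[-M,M]^{r+|\mathcal C|}$,

$$
\begin{aligned}
|\varphi(a',y')-\varphi(a,y)|&\le\sum_c|\psi_c(a')-\psi_c(a)|\,|y'_c|+\sum_c\psi_c(a)|y'_c-y_c|\\
&\le4M\,d(a,a')+\sum_c\psi_c(a)|y'_c-y_c| .
\end{aligned}
$$

Since $\sum_c\psi_c(a)\le1$, this gives (d) with $L=4M+1$.

Now let $\mathcal C$ consist of the $r$ rows of a Hadamard matrix, where $r$ is a power of 2. At the point $(c,0)$, changing $y_c$ to 1 changes $\varphi$ by 1. So if one probability vector satisfied (1) at all points, with $M=1$ and $\epsilon=1/2$, it would give weight at least $1/(2L)$ to each of the $r$ experts. This is impossible for $r>2L$. □

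The families of Sections 5 and 6 that satisfy (a) take uniformly bounded GC classes to uniformly bounded GC classes. They may therefore be composed with one another any fixed number of times.
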